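# On bridges and the minimax variance of nonparametric estimates for a pairwise interaction point process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a kernel average, around a point $t$, of the interaction function $G$ of a repulsive pairwise interaction point process. The process has activity $\beta$ and known range $R$, and is observed in growing cubes with an unknown boundary condition. The competing interaction functions are only assumed measurable. We determine the exact local asymptotic minimax variance at every positive $G$ that is continuous at $t$ and has a unique stationary Gibbs law. It is inversely proportional to the product density of the *bridges* of the graph joining points at distance at most $R$. Pairs lying on a cycle contribute nothing. An explicit, asymptotically normal estimator comes arbitrarily close to the bound. If $\beta\int(1-G)<1$, the result also holds within the class of stationary processes.

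**Keywords:** bridge, Georgii–Nguyen–Zessin formula, local asymptotic minimax risk, nonparametric estimation, pairwise interaction point process.

## 1 Introduction

A pairwise interaction point process is specified by an activity $\beta$ and an interaction function $G=e^{-g}$. In parametric families, optimality has been studied for the likelihood ([10]) and for estimating equations ([2]). Nonparametric estimators were proposed in [4], [11] and [1]. The last paper proves consistency and asymptotic normality of a series estimator of an isotropic interaction, under regularity conditions.

Our starting point is the kernel estimator of Morsli [11], defined for a nonnegative measurable potential $g$ of range $R$. It retains a pair of points only if no third point lies within distance $R$ of either, much as isolated points are used in [3] to estimate $\beta$. After division of the estimator by $\beta$, the asymptotic variance in Theorem 3.4 of [11] is
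$$\frac{G(t)}{\beta^2\bar F(o,t)}\int K^2,\tag{1.1}$$
where $K$ is the kernel and $\bar F(o,t)$ is the probability that $B(o,R)\cup B(t,R)$ is empty. In a dense pattern almost every pair is discarded. Which of the discarded pairs can be used without smoothness assumptions?

Under the conditions of Section 3, the answer is given by the graph that joins points at distance at most $R$. The useful pairs are its bridges, that is, the edges lying on no cycle. The local minimax variance for the kernel average of $G$ is obtained by replacing $\beta^2\bar F(o,t)$ in (1.1) with
$$A(t)=\mathrm E\big[\lambda(o,\mathbf X)\lambda(t,\mathbf X)\,\mathbb 1(\text{no path through }\mathbf X\text{ joins }o\text{ to }t)\big],$$
where $\lambda$ is the Papangelou conditional intensity. The constant (1.1) is always strictly larger. However, an exponential cost is unavoidable: at a Poisson process of high intensity in dimension $d\ge2$, the useful fraction of pairs is asymptotic to $2e^{-\beta|B(o,R)|}$.

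For the upper bound we detach the finite cluster hanging from a bridge and translate it rigidly, so that its unknown internal weight cancels. Conditional centering replaces mixing, as in [9]. For the lower bound we mix over rough alternatives. It is known from [14] and [15] that such mixtures can make information bounds unattainable. Here an oscillating pair potential acts as a system of hidden plane rotators, and we construct an observable of the rotators that detects cycles. This yields the exact constant.

Section 2 collects the tools, Section 3 states the results, and Section 4 contains the proofs.

## 2 Basic tools

Fix $\beta,R>0$. We write $B(u,R)$ for a closed ball, $o$ for the origin and $|\Delta|$ for the volume of $\Delta$. Let $\mathscr G$ be the set of even Borel functions $G:\mathbb R^d\to[0,1]$ equal to $1$ outside $B(o,R)$, and put
$$\lambda_G(u,\mathbf x)=\beta\prod_{v\in\mathbf x\setminus u}G(v-u).$$
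Let $\Lambda_n$ be cubes increasing to $\mathbb R^d$. We denote by $\mathscr M_n(G)$ the set of laws of point processes $\mathbf X$ satisfying the Georgii–Nguyen–Zessin (GNZ) formula
$$\mathrm E\sum_{u\in\mathbf X}F(u,\mathbf X\setminus u)=\mathrm E\int F(u,\mathbf X)\lambda_G(u,\mathbf X)\,\mathrm du\tag{2.1}$$
for all $F\ge0$ vanishing when $u\notin\Lambda_n$. This set contains the stationary Gibbs laws, and also the *free* law, under which there are no points outside $\Lambda_n$. The observation is $\mathbf X\cap\Lambda_n$.

Formula (2.1) can be iterated. It is equivalent to the following property ([12]). For $\Delta\subset\Lambda_n$, given the points outside $\Delta$, the density of $\mathbf X\cap\Delta$ with respect to the Poisson law of intensity $\beta$ is proportional to the product of $G$ over the pairs meeting $\Delta$. Two consequences will be used repeatedly.

**(B1)** This density is at most $e^{\beta|\Delta|}$, its normalizing constant is at most $1$, and the $j$-th product density in $\Lambda_n$ is at most $\beta^j$.

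**(B2)** The configurations in subsets of $\Lambda_n$ at mutual distances greater than $R$ are independent given the remaining points.

The same facts hold when each point $u$ carries a spin $\omega_u\in\mathbb T^r$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ has normalized Haar measure. Then $G(v-u)$ is replaced by an even weight $W(v-u,\omega_v-\omega_u)\in[0,1]$ of range $R$, continuous in its second argument. We compare conditional intensities by means of
$$\Big|\prod p_i-\prod q_i\Big|\le\sum|p_i-q_i|,\qquad p_i,q_i\in[0,1].\tag{2.2}$$

An *edge* is a pair of points at distance at most $R$. We write $u\leftrightarrow v$ if there is a path $u,y_1,\dots,y_{\ell-1},v$ with $\ell\ge2$ and $y_i\in\mathbf X\setminus\{u,v\}$. We write $u\leftrightarrow_kv$ if one can take $\ell\le k$. The component of $u$ in $\mathbf X\cup\{u\}$ is denoted by $C_u$.

We use three published results.

* A stationary ergodic insertion-tolerant process has almost surely at most one infinite component ([8], Theorem 6). By (2.1), a stationary Gibbs process with $\lambda>0$ is insertion-tolerant.
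* For the Poisson process in dimension $d\ge2$, $\mathbb P(C_o\text{ is finite})\sim e^{-\beta|B(o,R)|}$ as $\beta\to\infty$ ([13]).
* The van Trees inequality ([7]). Consider a smooth family of positive densities indexed by $h\in[-h_0,h_0]$, with bounded scores and Fisher information $\mathcal I(h)$. Let $\pi$ be a $C^1$ probability density vanishing at $\pm h_0$, and let $\vartheta$ be affine. Every estimator satisfies
$$\int\mathrm E_h\big(\hat\theta-\vartheta(h)\big)^2\pi(h)\,\mathrm dh\ \ge\ \frac{(\vartheta')^2}{\int\mathcal I\pi+\int(\pi')^2/\pi}.\tag{2.3}$$

## 3 Assumptions and the main results

Fix $G\in\mathscr G$ and $t$ with $0<\|t\|<R$, and write $\lambda=\lambda_G$.

**Condition $\mathscr U$.** The function $G$ is positive everywhere and continuous at $t$. It has exactly one stationary Gibbs law $\mathbb P$.

The law $\mathbb P$ is then ergodic, by the usual extremality argument (see [6], Chapter 14). Uniqueness holds, for instance, if $\beta\int(1-G)<1$ (Lemma 3).

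**Condition $\mathscr K$.** The kernel $K$ is bounded, is supported in $B(o,\kappa)$, and satisfies $\int K=1$. The bandwidths satisfy $b_n\to0$ and $a_n:=b_n^d|\Lambda_n|\to\infty$.

The quantity to be estimated is
$$\theta_n(G')=\int K(z)\,G'(t+b_nz)\,\mathrm dz,$$
where $G'$ ranges over the neighbourhood
$$\mathscr G_\eta=\{G'\in\mathscr G:\ |G'(x)-G(x)|\le\eta\ \text{ whenever }\|x\|\ge\eta\}.$$
With the expectation taken under $\mathbb P$, put
$$A(t)=\mathrm E\big[\lambda(o,\mathbf X)\lambda(t,\mathbf X)\mathbb 1(o\not\leftrightarrow t)\big],\qquad\sigma^2(t)=\frac{G(t)}{A(t)}\int K^2.\tag{3.1}$$
By the GNZ formula, $G(t)A(t)$ is the product density of bridges with displacement $t$.

### 3.1 Asymptotic normality of the bridge estimator

Let $D_n=B(t,\kappa b_n)$. We take $n$ so large that $D_n\subset B(o,R)$ and $D_n\cap(-D_n)=\emptyset$. Fix $L$ with $|B(o,L)\setminus B(o,R)|\ge1$.

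A *shape* is a finite connected set $c$ with $o\in c\subset B(o,L)$. For a configuration $\mathbf y$ and $u\in\mathbf y$, the vacant positions of $c$ near $u$ form the set
$$V(u,c,\mathbf y)=\{v\in B(u,L):\operatorname{dist}(c+v,\mathbf y)>R\}.$$
For $s=\pm1$, let $\chi_s(u,c,\mathbf y)$ be the indicator that the following three conditions hold:

(a) for every $x\in sD_n$, the only edge between $c+u+x$ and $\mathbf y$ is $\{u+x,u\}$;

(b) $|V(u,c,\mathbf y)|\ge1$;

(c) if $s=-1$, the component of $u$ in $\mathbf y$ is not contained in $B(u,L)$.

For $u\in\mathbf X$ define
$$N(u)=\sum_{s,v,c}\chi_s(u,c,\mathbf y)\,K\Big(\frac{s(v-u)-t}{b_n}\Big),\qquad S(u)=\sum_{s,v,c}\chi_s(u,c,\mathbf y)\,\frac{\mathbb 1(v\in V(u,c,\mathbf y))}{|V(u,c,\mathbf y)|}.$$
The sums run over $s=\pm1$ and all $(v,c)$ with $c+v\subset\mathbf X\setminus u$, and $\mathbf y$ stands for $\mathbf X\setminus(c+v)$. A quotient with zero denominator is zero. Thus $N(u)$ counts clusters attached to $u$ by a bridge, and $S(u)$ counts detached clusters that could be so attached. Both depend only on $\mathbf X\cap B(u,3L)$.

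Let $Q_i$, $i\in I_n$, be the unit lattice cubes whose $4L$-neighbourhoods lie in $\Lambda_n$. Let $N_i$ and $S_i$ be the sums of $N(u)$ and $S(u)$ over $u\in\mathbf X\cap Q_i$. The *bridge estimator* is
$$\hat\theta_{n,L}=\frac{\sum_{i\in I_n}N_i}{b_n^d\sum_{i\in I_n}S_i},\quad\text{truncated to }[-2\|K\|_1,2\|K\|_1].\tag{3.2}$$
It requires no knowledge of $\beta$ or $G$.

**Theorem 3.1.** *Assume Conditions $\mathscr U$ and $\mathscr K$. There are constants $A_L(t)>0$, with $A_L(t)\to A(t)$ as $L\to\infty$, for which the following holds. For any $\eta_n\to0$, any $G_n\in\mathscr G_{\eta_n}$ and any laws in $\mathscr M_n(G_n)$,*
$$\sqrt{a_n}\,\big(\hat\theta_{n,L}-\theta_n(G_n)\big)\xrightarrow{d}\mathcal N\Big(0,\ \frac{G(t)}{A_L(t)}\int K^2\Big),$$
*and the second moments converge.*

### 3.2 The minimax variance

Define
$$\mathcal R_n(\eta)=\inf_{\hat\theta}\ \sup_{G'\in\mathscr G_\eta}\ \sup_{\mathbb P'\in\mathscr M_n(G')}a_n\,\mathrm E'\big(\hat\theta-\theta_n(G')\big)^2.$$
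The infimum is over all estimators, which may depend on $\beta$, $G$ and $\eta$. Define $\mathcal R_n^{\rm st}(\eta)$ in the same way, with $\mathbb P'$ restricted to stationary Gibbs laws.

**Theorem 3.2.** *Assume Conditions $\mathscr U$ and $\mathscr K$. For every $\eta>0$,*
$$\liminf_{n\to\infty}\mathcal R_n(\eta)\ge\sigma^2(t).$$
*If $\beta\int(1-G)<1$, the same bound holds for $\mathcal R^{\rm st}_n(\eta)$.*

**Corollary 1.** *Under Conditions $\mathscr U$ and $\mathscr K$,*
$$\lim_{\eta\to0}\liminf_{n\to\infty}\mathcal R_n(\eta)=\lim_{\eta\to0}\limsup_{n\to\infty}\mathcal R_n(\eta)=\sigma^2(t).$$
*If $\beta\int(1-G)<1$, the same holds for $\mathcal R_n^{\rm st}$.*

The next result compares $\sigma^2(t)$ with (1.1).

**Proposition 1.** *Under Condition $\mathscr U$, $A(t)>\beta^2\bar F(o,t)$. For the Poisson process $G\equiv1$, where $\bar F(o,t)=e^{-\beta|B(o,R)\cup B(t,R)|}$, we have*
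$$A(t)=\beta^2e^{-\beta(2R-|t|)}\quad(d=1),\qquad A(t)\sim2\beta^2e^{-\beta|B(o,R)|}\quad(d\ge2,\ \beta\to\infty).$$

The alternatives used for Theorem 3.2 have a small hard core, are anisotropic when $d\ge2$, and oscillate arbitrarily fast, also near $t$. We claim no lower bound for classes that impose isotropy in dimension $d\ge2$ or a given modulus of smoothness.

## 4 Proofs

We write $b=b_n$. An edge is *special* if its displacement lies in $D_n\cup(-D_n)$.

### 4.1 Proof of Theorem 3.1

We begin with a law of large numbers that is stable under perturbations. Call $\Phi(\mathbf x)$ *tame* if, for some ball $B$, it depends only on $\mathbf x\cap B$ and is bounded by a polynomial in the number of points in $B$. Put
$$\operatorname{err}_\Phi(\gamma)=\limsup_{n\to\infty}\ \sup\ \mathrm E'\Big|\frac1{|\Lambda_n|}\int_{\{u:\,u+B\subset\Lambda_n\}}\Phi(\mathbf X-u)\,\mathrm du-\int\Phi\,\mathrm d\mathbb P\Big|.$$
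The supremum is over all processes, with or without spins, that satisfy the GNZ formula in $\Lambda_n$ for a weight with $\int\sup_\alpha|W(x,\alpha)-G(x)|\,\mathrm dx\le\gamma$. Here $\mathbf X$ is the set of locations.

**Lemma 1.** *Under Condition $\mathscr U$, $\operatorname{err}_\Phi(\gamma)\to0$ as $\gamma\to0$, for every tame $\Phi$.*

*Proof.* Otherwise there are $n_j\to\infty$, $\gamma_j\to0$ and corresponding processes for which the expectation stays bounded away from zero. Remove from $\Lambda_{n_j}$ a boundary layer whose width tends to infinity and whose relative volume tends to zero. Let $U_j$ be an independent uniform point of what remains, and let $\mathbb P_j$ be the law of $\mathbf X-U_j$.

By (B1), on each bounded set the laws $\mathbb P_j$ eventually have uniformly bounded Poisson densities. Weak-* compactness and a diagonal argument give a subsequence converging on all tame functions to a law $\mathbb P_\infty$, which is stationary.

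Let $F$ be bounded and local, with bounded support in $u$. Both sides of (2.1) are then expectations of tame functions. By (2.2) and (B1), they differ by $O(\gamma_j)$ under $\mathbb P_j$. Hence $\mathbb P_\infty$ is Gibbs for $G$, and $\mathbb P_\infty=\mathbb P$.

Let $\Phi_\ell(\mathbf x)$ be the average of $\Phi(\mathbf x-u)$ over $u\in[0,\ell]^d$. The expectation under study is at most $\int|\Phi_\ell-\int\Phi\,\mathrm d\mathbb P|\,\mathrm d\mathbb P_j+o(1)$. Letting $j\to\infty$ and then $\ell\to\infty$, the mean ergodic theorem gives a contradiction. □

For the rest of this subsection, expectations refer to the given law in $\mathscr M_n(G_n)$ unless stated otherwise. Constants may depend on $L$.

**Step 1: centering.** Define a measure $w$ on shapes $c=\{o,y_1,\dots,y_j\}$, $j\ge0$, by
$$w(\mathrm dc)=\frac{\beta^{j+1}}{j!}\prod_{\{y,y'\}\subset c}G_n(y-y')\,\mathrm dy_1\cdots\mathrm dy_j.$$
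For $F$ vanishing unless $c+v\subset\Lambda_n$, the iterated GNZ formula gives
$$\mathrm E\sum_{c+v\subset\mathbf X}F\big(v,c,\mathbf X\setminus(c+v)\big)=\mathrm E\iint F(v,c,\mathbf X)\prod_{y\in c+v,\ y'\in\mathbf X}G_n(y-y')\,w(\mathrm dc)\,\mathrm dv.\tag{4.1}$$
For the terms of $N(u)$ the last product equals $G_n(v-u)$, by (a). For the terms of $S(u)$ it equals $1$.

Let $\mathcal F_i$ be generated by the points outside the $3L$-neighbourhood of $Q_i$. Multiplying by $\mathcal F_i$-measurable test functions and integrating in $v$, we obtain
$$\mathrm E[S_i\mid\mathcal F_i]=\mathrm E\Big[\sum_{u\in\mathbf X\cap Q_i}\sum_s\int\chi_s(u,c,\mathbf X)\,w(\mathrm dc)\,\Big|\,\mathcal F_i\Big],\tag{4.2}$$
$$\mathrm E[N_i\mid\mathcal F_i]=b^d\theta_n(G_n)\,\mathrm E[S_i\mid\mathcal F_i].\tag{4.3}$$
So $\Xi_i=N_i-b^d\theta_n(G_n)S_i$ is centered given $\mathcal F_i$. Let $N_i^{(2)}$ be $N_i$ with $K$ replaced by $K^2$. It satisfies (4.3) with $\theta_n(G_n)$ replaced by
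$$\theta_n^{(2)}=\int K^2(z)G_n(t+bz)\,\mathrm dz\longrightarrow G(t)\int K^2.$$

**Step 2: moments.** In a nonzero term of $S(u)$, the set $c+v$ is the component of $v$. Hence $S(u)$ is at most twice the number of points in $B(u,L)$. In a nonzero term of $N(u)$, the set $c+v$ is the component of $v$ after deletion of the special edge $\{u,v\}$. By (c), that edge cannot be counted from both ends. Each special edge therefore gives at most one term of $\sum_iN_i$.

By (B1), the expected number of special edges meeting a unit cube is $O(b^d)$. The expected number of pairs of distinct special edges meeting two given unit cubes is $O(b^{2d})$. These orders are unchanged by polynomial weights in local point counts. Therefore, uniformly in $i,j$,
$$\mathrm E\,\Xi_i^2+\mathrm E\,\Xi_i^4\le Cb^d,\qquad\mathrm E\big|\Xi_i\Xi_j-\mathbb 1(i=j)N_i^{(2)}\big|\le Cb^{2d}.\tag{4.4}$$
Split $I_n$ into a bounded number of classes, within each of which the $4L$-neighbourhoods are disjoint. By (B2), the $\Xi_i$ of one class are independent and centered given the points outside their $3L$-neighbourhoods. Hence, for $J\subset I_n$,
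$$\mathrm E\Big(\sum_{i\in J}\Xi_i\Big)^2\le Cb^d\,\#J,\qquad\mathrm E\Big(\sum_{i\in I_n}\Xi_i\Big)^4\le C(a_n^2+a_n).\tag{4.5}$$

**Step 3: the denominator.** Let $\chi^0_s$ and $S^0$ be defined with $\{t\}$ in place of $D_n$. Then $\chi_s\le\chi_s^0$. They differ only if a point of $c+u+st$ and a point of the configuration are at a distance in $(R,R+\kappa b]$. Thus (4.2) and (B1) give $\mathrm E(S_i^0-S_i)=O(b)$. Lemma 1, applied to the tame function $\sum_{u\in\mathbf X\cap[0,1]^d}S^0(u)$, now yields
$$\frac1{|\Lambda_n|}\sum_{i\in I_n}S_i\xrightarrow{L^1}A_L(t):=\int\sum_{u\in\mathbf X\cap[0,1]^d}S^0(u)\,\mathrm d\mathbb P.\tag{4.6}$$

Suppose that the $3L$-neighbourhood of $Q_i$ contains exactly two points, $u\in Q_i$ and $v$ with $R<\|v-u\|\le L$. Then $S_i\ge1/|B(o,L)|$. These points interact with nothing, so by (B1) this event has conditional probability bounded below given $\mathcal F_i$. Conditional independence within the largest class gives $c_0>0$ such that, for large $n$,
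$$\text{the event }\ \sum_{i\in I_n}S_i<c_0|\Lambda_n|\ \text{ has probability at most }e^{-c_0|\Lambda_n|}.\tag{4.7}$$
In particular $A_L(t)>0$.

**Step 4: the limit law.** Tile $\mathbb R^d$ by cubes of a large integer side $p$. Let $J_n$ consist of those $i\in I_n$ whose $4L$-neighbourhood lies within one tile. Then $\#(I_n\setminus J_n)\le(C/p+o(1))|\Lambda_n|$. Let $\mathcal C$ be generated by the points outside the $3L$-neighbourhoods of the $Q_i$, $i\in J_n$.

Given $\mathcal C$, the sums $Y_q$ of the $\Xi_i$, $i\in J_n$, over the different tiles are independent and centered. For fixed $p$, (4.4) and Step 1 give $\sum_q\mathrm EY_q^4=O(a_n)$ and
$$\frac1{a_n}\sum_q\mathrm E[Y_q^2\mid\mathcal C]=\frac{\theta_n^{(2)}}{|\Lambda_n|}\,\mathrm E\Big[\sum_{i\in J_n}S_i\,\Big|\,\mathcal C\Big]+o_{L^1}(1).$$
By (4.6), the right side is within $C/p+o(1)$ of $A_L(t)G(t)\int K^2$ in $L^1$.

Apply Lyapunov's theorem to the conditional characteristic function of $a_n^{-1/2}\sum_qY_q$, bound the omitted indices by (4.5), and let $p\to\infty$. This gives
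$$a_n^{-1/2}\sum_{i\in I_n}\Xi_i\xrightarrow{d}\mathcal N\Big(0,\,A_L(t)G(t)\int K^2\Big).$$
Division by (4.6) proves the limit law. By (4.5), (4.7) and the truncation in (3.2), the fourth moment of the normalized error is bounded. The second moments therefore converge.

**Step 5: the limit in $L$.** We now work under $\mathbb P$, with $w$ built from $G$. By (4.2) and (2.1),
$$A_L(t)=\sum_s\mathrm E\Big[\lambda(o,\mathbf X)\int\chi^0_s(o,c,\mathbf X\cup\{o\})\,w(\mathrm dc)\Big].$$
Apply the GNZ formula in the reverse direction to the points of $(c\setminus\{o\})+st$. This gives
$$A_L(t)=\sum_s\mathrm E\big[\lambda(o,\mathbf X)\lambda(st,\mathbf X)\mathbb 1(E_{s,L})\big].$$
Here $E_{s,L}$ is the event that $o\not\leftrightarrow st$, that $C_{st}\subset B(st,L)$, and that (b) and (c) hold for $u=o$, $c=C_{st}-st$ and $\mathbf y=(\mathbf X\setminus C_{st})\cup\{o\}$.

By ergodicity, $\mathbf X$ has arbitrarily large empty balls. So (b) holds for all large $L$ when $C_{st}$ is finite. Use dominated convergence, and translate the term $s=-1$ by $t$. The two limiting events are
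$$\{o\not\leftrightarrow t,\ C_t\text{ finite}\}\quad\text{and}\quad\{o\not\leftrightarrow t,\ C_t\text{ infinite},\ C_o\text{ finite}\}.$$
There is at most one infinite component, so these events partition $\{o\not\leftrightarrow t\}$ up to a null set. Hence $A_L(t)\to A(t)$. □

### 4.2 Proof of Theorem 3.2

The following lemma shows that arbitrarily weakly coupled rotators can detect a connection. Its proof starts from the usual high-temperature expansion.

**Lemma 2.** *Let $k\ge2$ and $M\ge1$ be integers. There are $r$ and $C$ such that, for every $\varepsilon\in(0,1)$, some even trigonometric polynomial $\phi$ on $\mathbb T^r$ with $\int\phi=1$ has the following property.*

*Take a finite simple graph with at most $M$ edges, and distinct nonadjacent vertices $u,v$. Freeze arbitrary spins at any set of vertices, other than $v$, at graph distance greater than $k$ from $u$. Give the other spins the density proportional to*
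$$\exp\Big(\varepsilon\sum_{\text{edges }\{y,y'\}}\ \sum_{j=1}^r\cos(\omega^j_y-\omega^j_{y'})\Big),$$
*with expectation $\langle\cdot\rangle$. Then*
$$\big|\langle\phi(\omega_v-\omega_u)\rangle-\mathbb 1(\operatorname{dist}(u,v)>k)\big|\le C\varepsilon.$$

*Proof.* All constants depend only on $k$ and $M$. The $r$ coordinates are independent. Put $c_j=\langle\cos(\omega_v^j-\omega_u^j)\rangle$ and expand its numerator in powers of $\varepsilon$.

A term of order $m\le k$ involves $m$ edges. The component of $u$ formed by these edges contains no frozen vertex. If it does not contain $v$, rotating all its spins by $\pi$ shows that the term vanishes.

Let $\ell_0=\operatorname{dist}(u,v)$. If $m=\ell_0\le k$, the surviving terms are the shortest paths from $u$ to $v$. Each occurs in $\ell_0!$ orders and has integral $2^{-\ell_0}$. The denominator of $c_j$ is $1+O(\varepsilon)$ and is bounded below. If $q_0\le M^k$ denotes the number of shortest paths, it follows that
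$$c_j=q_0(\varepsilon/2)^{\ell_0}+O(\varepsilon^{\ell_0+1})\quad(\ell_0\le k),\qquad c_j=O(\varepsilon^{k+1})\quad(\ell_0>k).\tag{4.8}$$

Define $m_k=1$ and, for $\ell=k-1,\dots,2$,
$$m_\ell=1+kM^k\sum_{\ell<\ell'\le k}m_{\ell'}.$$
Index the coordinates by the triples $j=(\ell,q,i)$ with $2\le\ell\le k$, $1\le q\le M^k$ and $1\le i\le m_\ell$. Their number $r$ does not depend on $\varepsilon$. Set
$$\phi(\alpha)=\prod_{j=(\ell,q,i)}\Big(1-\frac{\cos\alpha_j}{q(\varepsilon/2)^\ell}\Big).$$
Then $\int\phi=1$, and $\langle\phi(\omega_v-\omega_u)\rangle$ is the same product with $\cos\alpha_j$ replaced by $c_j$.

If $\ell_0>k$, every factor is $1+O(\varepsilon)$ by (4.8).

If $\ell_0\le k$, the factors with $\ell\le\ell_0$ are bounded, and the $m_{\ell_0}$ factors with $(\ell,q)=(\ell_0,q_0)$ are $O(\varepsilon)$. The $M^k\sum_{\ell>\ell_0}m_\ell$ factors with $\ell>\ell_0$ are $O(\varepsilon^{-k})$. By the choice of $m_{\ell_0}$, the product is $O(\varepsilon)$. □

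**Step 1: the alternatives.** Choose the following objects in order, independently of $n$.

1. A bounded, compactly supported $\psi$ with $\int\psi=0$ and $\int\psi^2>0$. Enlarge $\kappa$, and hence $D_n$, so that $B(o,\kappa)$ contains its support.
2. An integer $k\ge2$ and a number $0<\delta<\min(\eta,\|t\|/2)$.
3. A bound $M$ on the number of pairs in a $\delta$-separated subset of $B(o,(k+1)R)$, and the corresponding $r$ of Lemma 2.
4. A number $\varepsilon\in(0,1/2)$ with $2r\varepsilon\le\eta$, and the corresponding $\phi$.

For $|h|\le h_0:=\varepsilon/(\|\psi\|_\infty\|\phi\|_\infty)$ and large $n$, define
$$W_h(x,\alpha)=\begin{cases}0,&\|x\|<\delta,\\[2pt](1-\varepsilon)G(x)\big[1+h\,\psi\big(\tfrac{\pm x-t}{b}\big)\phi(\alpha)\big],&x\in\pm D_n,\\[2pt]G(x)\exp\big(-\varepsilon\sum_j(1-\cos\alpha_j)\big),&\text{elsewhere in }B(o,R),\\[2pt]1,&\|x\|>R.\end{cases}$$
Then $0\le W_h\le G$, and $|W_h-G|\le2r\varepsilon$ for $\|x\|\ge\delta$. Hence, for every real $r\times d$ matrix $\xi$,
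$$G_{h,\xi}(x):=W_h(x,\xi x)$$
belongs to $\mathscr G_\eta$. Moreover, Lemma 1 applies to $W_h$ with $\gamma=|B(o,\delta)|+2r\varepsilon|B(o,R)|$.

Let $\mathrm E_h$ refer to the free process in $\Lambda_n$ with spins and weight $W_h$. Put
$$\vartheta_n(h)=(1-\varepsilon)\int K(z)G(t+bz)\big(1+h\psi(z)\big)\,\mathrm dz.$$

**Step 2: oscillations become spins.** Fix $n$ and $h$. Let the entries of $\xi$ be independent $\mathcal N(0,\tau^2)$ variables, and let $\tau\to\infty$. If $x_1,\dots,x_m\in\mathbb R^d$ are linearly independent over $\mathbb Q$, then $(\xi x_1,\dots,\xi x_m)$ modulo $2\pi$ converges in law to Haar measure. Indeed, every nontrivial Fourier coefficient has the form $e^{-c\tau^2}$ with $c>0$.

Let $f_\xi(\mathbf x)$ be the product of $G_{h,\xi}$ over the pairs of $\mathbf x\subset\Lambda_n$. Let $\bar f(\mathbf x)$ be the corresponding product of $W_h$, integrated over the spins. For almost every pair of independent Poisson configurations $\mathbf x,\mathbf x'$,
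$$\mathrm E_\xi f_\xi(\mathbf x)\to\bar f(\mathbf x),\qquad\mathrm E_\xi\big[f_\xi(\mathbf x)f_\xi(\mathbf x')\big]\to\bar f(\mathbf x)\bar f(\mathbf x').$$
So the normalizing constant of $f_\xi$ converges in $L^2$ to that of $\bar f$. Both are at least $e^{-\beta|\Lambda_n|}$. The same second moment argument, with $\int\phi=1$, gives $\theta_n(G_{h,\xi})\to\vartheta_n(h)$ in $L^2$.

We may assume $|\hat\theta|\le\|K\|_1$, since truncation reduces the risk. By dominated convergence, the risk of $\hat\theta$ under the free law of $G_{h,\xi}$, averaged over $\xi$, tends to $\mathrm E_h(\hat\theta-\vartheta_n(h))^2$. Fix a density $\pi$ as in (2.3) with $\int(\pi')^2/\pi<\infty$. Then
$$\mathcal R_n(\eta)\ge a_n\inf_{\hat\theta}\int\mathrm E_h\big(\hat\theta(\mathbf X)-\vartheta_n(h)\big)^2\pi(h)\,\mathrm dh.\tag{4.9}$$

**Step 3: the likelihood.** Write a special edge as $e=(u,v)$ with $v-u\in D_n$, and put
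$$\psi_e=\psi\big((v-u-t)/b\big),\qquad\phi_e=\phi(\omega_v-\omega_u).$$
Call $e$ *good* if no other special edge has an endpoint in $B(u,(2k+1)R)$. For each good edge, hide the spins in $B(u,kR)$. Let $\mathbf Y$ consist of all locations and all other spins. An estimator based on $\mathbf X$ is a function of $\mathbf Y$.

The hidden regions are more than $R$ apart, and each is touched by only one special edge. When $h=0$, special edges do not couple spins. Thus, given $\mathbf Y$, the hidden regions are independent under $\mathrm E_0$. In each of them the spins have the law of Lemma 2, for the graph formed by the edges other than $e$ that touch the region.

Put $\mu_e=\mathrm E_0[\phi_e\mid\mathbf Y]$. Then $|\mu_e|\le\|\phi\|_\infty$ for all $e$, and
$$\mu_e^2\le\mathbb 1(u\not\leftrightarrow_kv)+C\varepsilon\quad\text{for good }e,\tag{4.10}$$
with $C$ independent of $\varepsilon$ and $n$. If $e$ is not good, then $\phi_e$ is a function of $\mathbf Y$. The likelihood ratio of $\mathbf Y$ between $h$ and $0$ is therefore
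$$Z_h^{-1}\prod_e(1+h\psi_e\mu_e),\qquad Z_h=\mathrm E_0\prod_e(1+h\psi_e\phi_e).$$
The hard core bounds the number of points, so (2.3) applies to this family. Its Fisher information is
$$\mathcal I_n(h)=\mathrm E_h\sum_e\Big(\frac{\psi_e\mu_e}{1+h\psi_e\mu_e}\Big)^2+(\log Z_h)''.\tag{4.11}$$

**Step 4: the first term of (4.11).** The denominators satisfy $1+h\psi_e\mu_e\ge1-\varepsilon$. By (B1), the expected number of special edges that are not good is $O(b^{2d}|\Lambda_n|)=o(a_n)$. By (4.10), the GNZ formula and $W_h\le G$, the first term is at most
$$\frac{b^d}{(1-\varepsilon)^2}\int_{\Lambda_n}\!\int\psi^2(z)G(t+bz)\,\mathrm E_h\Big[\lambda(u,\mathbf X)\lambda(v,\mathbf X)\big(\mathbb 1(u\not\leftrightarrow_kv)+C\varepsilon\big)\Big]\mathrm dz\,\mathrm du+o(a_n),$$
where $v=u+t+bz$.

Replacing $v$ by $u+t$ changes the expectation by $o(1)$, uniformly. For the factor $\lambda(v,\mathbf X)$, this follows from (2.2) and the continuity of translations of $1-G$ in $L^1$. The indicator changes only if $\mathbf X$ meets $B(v,R)\triangle B(u+t,R)$, which has probability $O(b)$.

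Now use Lemma 1 with the tame function
$$\Phi=\lambda(o,\cdot)\lambda(t,\cdot)\mathbb 1(o\not\leftrightarrow_kt),\qquad A^{(k)}=\int\Phi\,\mathrm d\mathbb P.$$
Uniformly in $h$, the first term of (4.11) is at most $(\Gamma+o(1))a_n$, where
$$\Gamma=\frac{G(t)\int\psi^2}{(1-\varepsilon)^2}\Big(A^{(k)}+\operatorname{err}_\Phi(\gamma)+C\beta^2\varepsilon\Big).\tag{4.12}$$

**Step 5: the second term of (4.11).** Let $\lambda_h(u,\omega)$ be the conditional intensity of the process with spins, at location $u$ and spin $\omega$. Put
$$H_h(u,v)=\iint\phi(\omega'-\omega)\,\mathrm E_h\big[\lambda_h(u,\omega)\lambda_h(v,\omega')\big]\,\mathrm d\omega\,\mathrm d\omega'.$$
We have $(\log Z_h)'=\mathrm E_h\sum_e\psi_e\phi_e/(1+h\psi_e\phi_e)$. In the GNZ formula this denominator cancels the same factor in the weight of $e$. Hence
$$(\log Z_h)'=(1-\varepsilon)b^d\int_{\Lambda_n}\!\int\psi(z)G(t+bz)\,\mathbb 1(u+t+bz\in\Lambda_n)\,H_h(u,u+t+bz)\,\mathrm dz\,\mathrm du.$$
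The function $H_h$ is bounded by $\beta^2\|\phi\|_\infty$. By (2.2) and (B1),
$$|H_h(u,v)-H_h(u,v')|\le\beta^3\|\phi\|_\infty\int\sup_\alpha|W_h(y-v,\alpha)-W_h(y-v',\alpha)|\,\mathrm dy.$$
The right side tends to zero uniformly in $h$ and in $\|v-v'\|\le\kappa b$, because $|D_n|\to0$ and translations are continuous in $L^1$.

We may thus replace $t+bz$ by $t$ throughout the integrand, at a cost $o(a_n)$. Since $\int\psi=0$, it follows that $\sup_h|(\log Z_h)'|=o(a_n)$. Integration by parts gives
$$\int(\log Z_h)''\pi(h)\,\mathrm dh=-\int(\log Z_h)'\pi'(h)\,\mathrm dh=o(a_n).\tag{4.13}$$

**Step 6: conclusion.** The slope of $\vartheta_n$ tends to $(1-\varepsilon)G(t)\int K\psi$. Combining (2.3) with (4.9) and (4.11)–(4.13), and using $a_n\to\infty$, we get
$$\liminf_{n\to\infty}\mathcal R_n(\eta)\ge\frac{(1-\varepsilon)^2G(t)^2\big(\int K\psi\big)^2}{\Gamma}.$$
Let $\varepsilon\to0$ and then $\delta\to0$. By Lemma 1, the error terms in (4.12) vanish. Next let $k\to\infty$, so that $A^{(k)}\downarrow A(t)$. The bound becomes
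$$\frac{G(t)}{A(t)}\cdot\frac{\big(\int K\psi\big)^2}{\int\psi^2}.$$
Finally take $\psi=K-j^{-d}K(\cdot/j)$. It has integral zero and tends to $K$ in $L^2$ as $j\to\infty$. This proves the first assertion, and only free laws have been used.

For the second assertion we use a standard birth-and-death coupling (compare [5]).

**Lemma 3.** *Let $G'\in\mathscr G$ satisfy $\beta\int(1-G')\le\rho<1$, and let the cube $\Lambda'$ contain the $jR$-neighbourhood of a set $\Lambda$. Consider the free law in $\Lambda'$ and any other law satisfying the GNZ formula for $G'$ in $\Lambda'$. Their restrictions to $\Lambda$ are within $\beta|\Lambda|\rho^j$ in total variation.*

*Proof.* Condition on the configuration $\mathbf y$ outside $\Lambda'$. Propose births in $\Lambda'$ at rate $\beta\,\mathrm du$, each with a unit exponential lifetime and a uniform label in $[0,\beta]$. One process accepts a birth if the label is below $\lambda_{G'}(u,\mathbf X\cup\mathbf y)$. A second accepts it if the label is below $\lambda_{G'}(u,\mathbf X')$.

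No proposal is alive at arbitrarily early times, so the pair has a version that is stationary in time. By detailed balance, its marginals are the two Gibbs laws. The symmetric difference has intensity
$$\nu(u)=\mathrm E\big|\lambda_{G'}(u,\mathbf X\cup\mathbf y)-\lambda_{G'}(u,\mathbf X')\big|\le\beta.$$
If $B(u,R)\subset\Lambda'$, then (2.2) gives $\nu(u)\le\beta\int(1-G'(v-u))\nu(v)\,\mathrm dv$. By iteration, $\nu\le\beta\rho^j$ on $\Lambda$. □

Suppose that $\beta\int(1-G)<1$. The risk increases with $\eta$, so we may take $\eta$ small enough that Lemma 3 applies to all of $\mathscr G_\eta$ with one $\rho$.

Enlarge $\Lambda_n$ by a margin $(\log|\Lambda_n|)^2$ to obtain cubes $\Lambda_n'$ with $|\Lambda_n'|\sim|\Lambda_n|$. Steps 1–6 give the lower bound for the free laws in $\Lambda_n'$. On $\Lambda_n$, these laws are within $o(1/a_n)$ of the stationary laws in total variation, uniformly over $\mathscr G_\eta$. The estimators may be taken bounded, so the normalized risks differ by $o(1)$. □

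### 4.3 Proof of Corollary 1

Theorem 3.1 holds along every sequence of shrinking neighbourhoods, interaction functions and laws. A diagonal argument therefore gives, for each $L$,
$$\lim_{\eta\to0}\limsup_{n\to\infty}\mathcal R_n(\eta)\le\frac{G(t)}{A_L(t)}\int K^2.$$
Let $L\to\infty$, and use Theorem 3.2 and $\mathcal R_n^{\rm st}\le\mathcal R_n$. □

### 4.4 Proof of Proposition 1

If $B(o,R)$ or $B(t,R)$ is empty, then $o\not\leftrightarrow t$. The event that both are empty contributes $\beta^2\bar F(o,t)$ to $A(t)$. The event that exactly one is empty has positive probability, and $\lambda>0$. This proves the strict inequality.

Let $G\equiv1$, so that $A(t)=\beta^2\,\mathbb P(o\not\leftrightarrow t)$. If $d=1$, the interval $B(o,R)\cap B(t,R)$ has length $2R-|t|>R$. Hence $o\not\leftrightarrow t$ exactly when it is empty.

If $d\ge2$, the first observation and the uniqueness of the infinite component give
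$$2e^{-\beta|B(o,R)|}-\bar F(o,t)\le\mathbb P(o\not\leftrightarrow t)\le2\,\mathbb P(C_o\text{ is finite}).$$
The lower bound is asymptotic to $2e^{-\beta|B(o,R)|}$ because $t\ne o$. So is the upper bound, by [13]. □

## References

[1] I. Ba, J.-F. Coeurjolly, and F. Cuevas-Pacheco. Pairwise interaction function estimation of stationary Gibbs point processes using basis expansion. *Annals of Statistics*, 51:1134–1158, 2023.

[2] J.-F. Coeurjolly, Y. Guan, M. Khanmohammadi, and R. Waagepetersen. Towards optimal Takacs–Fiksel estimation. arXiv:1512.06693.

[3] J.-F. Coeurjolly and N. Morsli. Poisson intensity parameter estimation for stationary Gibbs point processes of finite interaction range. arXiv:1210.4402.

[4] P. J. Diggle, D. J. Gates, and A. Stibbard. A nonparametric estimator for pairwise-interaction point processes. *Biometrika*, 74:763–770, 1987.

[5] P. A. Ferrari, R. Fernández, and N. L. Garcia. Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Processes and their Applications*, 102:63–88, 2002.

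[6] H.-O. Georgii. *Gibbs Measures and Phase Transitions*. De Gruyter, Berlin, 1988.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[8] A. E. Holroyd and T. Soo. Insertion and deletion tolerance of point processes. *Electronic Journal of Probability*, 18, 2013. Theorem numbering as in arXiv:1007.3538.

[9] J. L. Jensen and H. R. Künsch. On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. *Annals of the Institute of Statistical Mathematics*, 46:475–486, 1994.

[10] S. Mase. Uniform LAN condition of planar Gibbsian point processes and optimality of maximum likelihood estimators of soft-core potential functions. *Probability Theory and Related Fields*, 92:51–67, 1992.

[11] N. Morsli. On asymptotic normality of nonparametric estimate for a stationary pairwise interaction point process. Preprint, Laboratoire Jean Kuntzmann, Grenoble.

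[12] X. X. Nguyen and H. Zessin. Integral and differential characterizations of the Gibbs process. *Mathematische Nachrichten*, 88:105–115, 1979.

[13] M. D. Penrose. On a continuum percolation model. *Advances in Applied Probability*, 23:536–556, 1991.

[14] Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18:925–938, 1990.

[15] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.
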